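# Provable learning separation and BQP-completeness for quenches of uniform XXZ and Ising models at large anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum simulators are commonly benchmarked by preparing a classical spin pattern, letting it evolve under a uniform magnet, and measuring local magnetizations. Does this experiment admit a provable learning advantage? The recent separation of Bandyopadhyay et al. for predicting many-body dynamics leaves this open, because its hard instances are clock Hamiltonians whose couplings spell out a circuit. We prove a separation for the time-independent, translation-invariant, nearest-neighbor spin-1/2 XXZ model on the square lattice. The anisotropy must grow as a power of the system size, and any positive power suffices. The result extends to the uniform quantum Ising model in a polynomially strong, nearly longitudinal field. In these regimes, estimating single-site magnetizations to a small constant precision, after a polynomially long quench from a worst-case computational basis state, is BQP-complete under non-adaptive Turing reductions. Unless $\mathsf{BQP}\subseteq\mathsf{P/poly}$, no efficient classical learner predicts these magnetizations for all input distributions, even if it knows the Hamiltonian. An existing quantum learner does. The circuit is stored entirely in the initial pattern, where frozen domains guide one magnon so that an approximate many-body zero mode signals acceptance.

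## I. Introduction

Simulating quantum magnets out of equilibrium is among the most frequently proposed uses of quantum hardware. In a typical experiment, one prepares a product of up and down spins, switches on an Ising or Heisenberg-type interaction, and records local magnetizations. Data of this kind can also be used to train classical models. A convincing quantum advantage should therefore hold against classical algorithms that have seen such data.

Bandyopadhyay, Molteni, Eisert, Dunjko and Jerbi [1] recently formalized this as a probably approximately correct (PAC) learning problem and proved a separation, assuming $\mathsf{BQP}\not\subseteq\mathsf{P/poly}$. Their quantum learner handles every low-intersection Hamiltonian, including the standard lattice magnets. Their classical lower bound uses a 5-local Feynman–Kitaev Hamiltonian, with a clock register and with couplings that encode the gates of a circuit. This leads to the question:

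> *Is there a learning separation for a textbook magnet, with the same coupling on every bond and nothing to program except the initial spin pattern?*

We answer it affirmatively in the regime of large anisotropy. Our contributions are as follows.

1. We prove that quench dynamics of the uniform square-lattice XXZ model is BQP-complete, for basis-state inputs, single-site $Z$ observables and a small constant precision. The result holds for $1\ll |J|T\ll|\Delta|$, where $J$ is the exchange coupling, $T$ is the polynomially bounded length of the time window, and $\Delta$ is the anisotropy. Each "$\ll$" stands for an arbitrarily small power of the system size.
2. We deduce the same for the uniform Ising model in a strong and slightly tilted field, where the effective anisotropy is large.
3. We obtain a learning separation in the setting of Ref. [1], under the same assumption. Classical hardness holds for *each* family of uniform Hamiltonians in these regimes and involves only two components of the label.

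Intuitively, a uniform Hamiltonian has no room for a program, so the hardware must be made of spins. At large anisotropy, domains with flat walls are frozen, and a single flipped spin moves through the corridors between them. We do not try to make this particle execute gates in sequence. We instead use the equations that a zero-energy state must satisfy. These are linear: junctions of corridors copy and add amplitudes, and small movable clusters on a wall act as memory bits. A suitable pattern thus turns the zero-energy equations into the equations for the history of a quantum circuit.

We emphasize the scope of the result. The hard initial states are engineered, the anisotropy is not a constant, and the Ising model without a longitudinal field is not covered. The quantum learner is that of Ref. [1]. What is new is the hardness of the uniform models.

**Organization of this work.** Section II reviews related work, and Section III fixes the models. Section IV defines the learning problem, and Section V recalls its quantum learnability. Section VI presents our results with proof sketches, and Section VII discusses them. Appendices A–D contain the full proofs.

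## II. Related works

### A. Learning separations for many-body dynamics

Gyurik and Dunjko [2] developed a framework for deriving learning separations from hard quantum processes. Molteni, Gyurik and Dunjko [3] obtained distribution-free separations from $\mathsf{BQP}\not\subseteq\mathsf{P/poly}$. Barthe et al. [4] treated Hamiltonians with logarithmically many unknown parameters, and Ref. [1] treated extensively many. On the classical side, Huang, Chen and Preskill [5] showed that local observables can be predicted to constant accuracy, after any evolution, for suitably random inputs such as uniformly random product states.

**Relation to the present work.** We use the learning problem of Ref. [1] and the passage from a learner to small circuits used in Refs. [1, 3]. By Ref. [5], some structure in the input distribution is unavoidable at constant accuracy. We show that none is needed in the couplings.

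### B. Computation by time-independent Hamiltonians

Translation-invariant Hamiltonians can compute when their interactions are designed for the purpose. Examples are the chains of Vollbrecht and Cirac [6] and of Nagaj and Wocjan [7], the latter with ten levels per site, and the finite-range qubit model of Janzing and Wocjan [8]. Dünnweber et al. [9] study the case in which the initial state is translation invariant too.

Natural interactions can compute when their arrangement is designed. Childs, Gosset and Webb [10] proved universality for Bose–Hubbard and related models by scattering wave packets on circuit-dependent graphs. Cubitt, Montanaro and Piddock [11] showed that square-lattice Heisenberg and XY models with individually tuned couplings are universal simulators.

**Relation to the present work.** We require a natural interaction and a uniform arrangement at once. We are not aware of an earlier BQP-completeness theorem for a time-independent, translation-invariant, nearest-neighbor qubit Hamiltonian with basis-state inputs.

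### C. Constrained dynamics and zero modes

At large anisotropy the XXZ model becomes kinetically constrained and has many frozen configurations [12, 13]. In one dimension, a magnon passing through a cluster displaces it by two sites [14]. Constrained models also have eigenstates that are confined by destructive interference, known as Fock-space cages [15–17].

In quantum algorithms, zero-energy states of graphs are used to evaluate formulas and span programs [18, 19]. These are analyzed through positive and negative witnesses and the effective spectral gap lemma [20].

**Relation to the present work.** We borrow the two-site displacement and the witness analysis. Our main technical step is to realize arbitrary linear circuits, acting on an exponentially large data space, in the zero-energy equations of one fixed model.

## III. Preliminaries

### A. Spin models

We place $n=\ell^2$ qubits on the $\ell\times\ell$ square lattice with periodic boundary conditions, and consider

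$$H_{\rm XXZ}=\frac J2\sum_{\langle u,v\rangle}\left(X_uX_v+Y_uY_v+\Delta Z_uZ_v\right)+B\sum_vZ_v,$$

$$H_{\rm Ising}=J_{\rm I}\sum_{\langle u,v\rangle}Z_uZ_v+B\sum_v\left(\cos\theta\,Z_v+\sin\theta\,X_v\right).$$

**Definition 1 (Admissible parameters).** Let $0<\gamma<1$. A pair $(H,T)$ is *$\gamma$-admissible* in either of the following cases.

(a) $H=H_{\rm XXZ}$, the field $B$ is arbitrary, and
$$n^\gamma\le|J|T\le n^{1/\gamma},\qquad|\Delta|\ge n^\gamma|J|T.\tag{1}$$

(b) $H=H_{\rm Ising}$, the numbers $J:=J_{\rm I}\sin^2\theta$ and $\Delta:=2\cot^2\theta$ satisfy (1), and
$$|\theta|\le n^{-1-\gamma},\qquad|B|\ge n^{2+\gamma}J_{\rm I}^2T.$$

An *admissible family* consists of one such pair for every large $\ell$, with $\gamma$ fixed, all Pauli coefficients in $[-1,1]$, and $T\le\mathsf{poly}(n)$.

An example of (a) is $J=n^{-2\gamma}$, $\Delta=n^{2\gamma}$, $B=0$, $T=n^{3\gamma}$. An example of (b), with $\gamma=1/2$, is $B=1$, $\theta=n^{-2}$, $J_{\rm I}=n^{-8}$, $T=n^{13}$.

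### B. Complexity theory

Completeness for BQP refers, as usual, to promise problems. The class $\mathsf{P/poly}$ consists of the languages decided by polynomial-size classical circuits.

Shi [21] proved that the Toffoli gate is universal together with any real one-qubit gate that does not preserve the computational basis. We use the rotation $\frac15\begin{pmatrix}3&-4\\4&3\end{pmatrix}$. After majority voting, an instance of length $m$ of any BQP problem is decided with error probability at most $4^{-m}$ by an efficiently constructible circuit of these two gates, acting on a basis state.

## IV. Learning problem

We specialize the problem of Ref. [1] to the square lattice. Let $(E_a)$ list the operators $XX,YY,ZZ$ on every bond and $X,Z$ on every site. Put $H(\lambda)=\sum_a\lambda_aE_a$ with $\lambda_a\in[-1,1]$. This low-intersection family contains both of our models.

For each $a$, fix a one-qubit Pauli operator $P_a$ that anticommutes with $E_a$, and let $Q_a=2iP_aE_a$. For $E_a=X_v$ we choose $P_a=Y_v$, so that $Q_a=2Z_v$.

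**Definition 2 (Concept class).** For a product $|\chi\rangle$ of one-qubit stabilizer states and a time $t\in[0,T]$, let
$$c_\lambda(\chi,t)=\left(\langle\chi|e^{iH(\lambda)t}Q_ae^{-iH(\lambda)t}|\chi\rangle\right)_a.$$

**Definition 3 (Input distributions).** Let $\mu$ be any distribution on computational basis states. Under $\mathcal D_\mu$, the time is uniform on $[0,T]$. Independently, $\chi$ is a uniformly random stabilizer product state with probability $1/2$, and is drawn from $\mu$ otherwise.

**Definition 4 (Learning condition).** A learner receives independent labeled samples from $\mathcal D_\mu$. For every $\mu$, with probability at least $1-\delta$, it must output a hypothesis $h$ with
$$\mathbb E_{(\chi,t)\sim\mathcal D_\mu}\|h(\chi,t)-c_\lambda(\chi,t)\|_\infty\le\varepsilon.$$
It is *efficient* if training and evaluation take time $\mathsf{poly}(n,1/\varepsilon,1/\delta)$, and *classical* if both are classical.

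Real numbers are given to polynomially many bits. The labels are Lipschitz in $t$ with a polynomial constant, so rounding is negligible. If $h$ is randomized, the expectation includes its randomness.

## V. Quantum learnability

**Theorem 1 (Quantum learnability; Theorem 1 of Ref. [1]).** For $T\le\mathsf{poly}(n)$, an efficient quantum learner satisfies Definition 4 for every concept in Definition 2.

For orientation, we recall the algorithm. Conditioned on a random probe being a $+1$ eigenstate of $P_a$, the mean of the $a$-th label is $4\lambda_at+O(t^2)$. The short-time samples therefore determine $\lambda$ to any inverse-polynomial precision. Predictions are then made by simulating the estimated Hamiltonian.

## VI. Quantum advantage

### A. BQP-completeness of uniform quenches

**Theorem 2 (BQP-completeness, informal).** There is an absolute constant $\varepsilon_0>0$ with the following property. Fix an admissible family with efficiently computable parameters. Given a computational basis state, a site $v$ and a time $t\le T$, estimating $\langle Z_v(t)\rangle$ to additive error $\varepsilon_0$ is BQP-complete under non-adaptive polynomial-time Turing reductions.

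*Proof sketch.* The formal version is Theorem 4 with Corollary 1, in Appendix D. Regard $|1\rangle$ as a particle. In the admissible regime, the dynamics is generated by the operator $A$ that lets a particle hop only when its number of occupied neighbors is unchanged (Appendix A).

We fill the lattice and carve out corridors, in which one particle, the *token*, moves. Data bits are stored in the positions of small clusters on a flat wall. For a fixed token position, the wave function is a vector in the data space. The equation $A\psi=0$ transports this vector along corridors, and copies or adds such vectors at junctions. Two further structures, a *door* and a *toggle*, read and flip a data bit (Appendix B).

With these parts we impose the equations $\varphi_k=U_k\varphi_{k-1}$ of a circuit, together with the condition that it does not reject (Appendix C). We connect the solution to a probe site through logarithmically many doubling stages. If the circuit accepts, there is an approximate zero mode with constant weight on the probe. If it rejects, the probe state is close to $Aw$ for a vector $w$ of polynomial norm, so it has almost no spectral weight near zero.

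The initial state also has components at nonzero energy, which we do not control and which may destroy the pattern. A mirror symmetry deals with this. It makes the difference of two magnetizations exactly a known multiple of the real part of the probe's return amplitude under $A$. A time average then isolates the weight near zero energy (Appendix D). ∎

### B. Classical hardness

**Theorem 3 (Classical hardness of learning).** Fix any admissible family. Unless $\mathsf{BQP}\subseteq\mathsf{P/poly}$, no efficient classical learner satisfies Definition 4 with $\varepsilon=\varepsilon_0$ and $\delta=1/3$ for the concepts of this family. This holds even if the learner is given the Hamiltonian.

*Proof sketch.* Let $\mu$ be supported on the patterns of Theorem 2. Time-averaging two components of a good hypothesis decides most instances under $\mu$. Since $\mu$ is arbitrary, a majority of such hypotheses decides all instances of a given length. Appendix D gives the details. ∎

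Theorems 1 and 3 together give the learning separation.

## VII. Discussion

### A. Distinction between the present work and earlier work

In Ref. [1], the hard concept depends on the language to be decided, and the input contains only the instance. Here the concept is any admissible uniform magnet, described by three numbers, and the same magnet serves for every language. Where Ref. [1] uses five-body terms, a clock register and a two-body readout, we use two-body exchange and single-site magnetizations.

There are costs. Our constant $\varepsilon_0$ is much smaller than the $1/48$ of Ref. [1], and we have not optimized it or the polynomial overheads. The ratio of the couplings grows with $n$. As in Ref. [1], the advantage lies in evaluating the concept, not in identifying it.

### B. Summary and future directions

We have shown that basis-state quenches of two standard uniform spin models are BQP-complete in the regimes of Definition 1. Assuming $\mathsf{BQP}\not\subseteq\mathsf{P/poly}$, training data does not make them classically predictable. Several questions remain.

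**Constant anisotropy.** At fixed $\Delta$, corrections to the constrained dynamics matter after a constant time, and our witnesses fail. The isotropic point appears to need a different mechanism.

**The purely transverse field.** The Ising model in a weak transverse field has its own kinetic constraint [22]. Its natural mobile objects are kinks, which leave a trail that prevents interference between routes. Analogues of the junctions, doors and toggles of Appendix B would be the main step toward this case.

**Less structured inputs.** It would be valuable to prove hardness for a physically natural ensemble of domain patterns.

## Appendix A: Reduction to constrained hopping

Call a site *occupied* if its qubit is $|1\rangle$. A *configuration* is a computational basis state, and $\nu(v)$ denotes the number of occupied neighbors of $v$.

Let $\mathsf V=\frac12\sum(X_uX_v+Y_uY_v)$, which moves one particle to an adjacent empty site. Let $\mathsf D$ count the bonds with both ends occupied. A move from an occupied site $u$ to an adjacent empty site $v$ preserves $\mathsf D$ exactly when
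$$\nu(u)=\nu(v)-1,\tag{2}$$
with both sides evaluated before the move. We call such moves *allowed*. Let $A$ be the real symmetric matrix that sends a configuration to the sum of those reached by one allowed move.

The following estimate is standard; see Ref. [23].

**Lemma 1 (Averaging).** Let $D$ and $V$ be Hermitian, let $D$ have integer spectrum, and let $V_0$ be the block-diagonal part of $V$ with respect to $D$. For $t\ge0$,
$$\left\|e^{-it(\Omega D+V)}-e^{-it(\Omega D+V_0)}\right\|\le\frac{4\pi\|V\|}{|\Omega|}\left(1+2t\|V\|\right).$$

*Proof.* The operator $V(s)=e^{is\Omega D}Ve^{-is\Omega D}$ has period $2\pi/|\Omega|$ and mean $V_0$. Hence $F(s)=\int_0^s(V(s')-V_0)\,ds'$ has norm at most $4\pi\|V\|/|\Omega|$. The unitary $U(s)=e^{is\Omega D}e^{-is(\Omega D+V)}$ satisfies $iU'=V(s)U$, so
$$e^{itV_0}U(t)-1=-i\int_0^te^{isV_0}F'(s)U(s)\,ds.$$
Integrating by parts gives the bound. ∎

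**Lemma 2 (Effective dynamics).** Let $(H,T)$ be $\gamma$-admissible, and let $|\chi\rangle$ be a configuration with $N\ge1$ empty sites. For $0\le t\le T$, the vectors $e^{-itH}|\chi\rangle$ and $e^{-iJtA}|\chi\rangle$ agree up to a phase and an error of norm $O(N^2n^{-\gamma})$.

*Proof.* On the sector with $N$ empty sites, $H_{\rm XXZ}$ equals $2J\Delta\,\mathsf D+J\mathsf V$ plus a constant, and $\|\mathsf V\|\le4N$. The block-diagonal part of $\mathsf V$ is $A$. Lemma 1 gives the error $8\pi N(1+8N|J|T)/|\Delta|=O(N^2n^{-\gamma})$. The term $\mathsf D$ commutes with $A$ and contributes only a phase on $|\chi\rangle$.

For the Ising model, let $R=\bigotimes_ve^{-i\theta Y_v/2}$. Then
$$R^\dagger H_{\rm Ising}R=B\sum_vZ_v+J_{\rm I}\sum_{\langle u,v\rangle}\tilde Z_u\tilde Z_v,\qquad\tilde Z=\cos\theta\,Z-\sin\theta\,X.$$
The number-conserving part of $\tilde Z\tilde Z$ is $\cos^2\theta\,ZZ+\frac12\sin^2\theta\,(XX+YY)$. Keeping only this part gives $H_{\rm XXZ}$ with the $J$ and $\Delta$ of Definition 1(b).

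Apply Lemma 1 with $D$ the particle number, $|\Omega|=2|B|$ and $\|V\|\le2n|J_{\rm I}|$. Since $|J_{\rm I}|T\ge1$, the error is $O(n^2J_{\rm I}^2T/|B|)=O(n^{-\gamma})$. Finally, $\|R-1\|\le n|\theta|/2\le n^{-\gamma}$. ∎

All remaining identities involving $A$ are exact and hold in the full many-body Hilbert space.

## Appendix B: Linear algebra with spin patterns

### 1. Backgrounds

A site $(x,y)$ is *even* or *odd* according to the parity of $x+y$. We start from the fully occupied lattice and empty a bounded region that does not wrap around the torus. The remaining particles form the *wall*. The empty region is assembled from the following pieces on the grid $11\mathbb Z^2$. Note that neighboring grid points have opposite parity.

- A **corridor** is a strip of width 3 centered on a grid edge.
- A **junction** at a grid point is the cross $\{|x|\le1,|y|\le4\}\cup\{|x|\le4,|y|\le1\}$, in relative coordinates. Each arm either continues as a corridor or is *closed*. We place a junction wherever corridors turn, branch or end, except where they enter a room. At a straight passage a junction is optional.
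- A **gallery** is a long horizontal strip $0\le y\le2$, with $y$ measured from a grid row. The wall row $y=-1$ is its *floor*.
- A **room** is the rectangle $-1\le x\le8$, $0\le y\le5$, relative to a grid point of the gallery, or its mirror image under $x\mapsto-x$. A corridor $|x|\le1$, $y\ge6$ leaves it upward. Origins of rooms are at least 22 apart, and the gallery extends 11 sites beyond the outermost ones.

Each data bit $q$ owns a consecutive block of rooms: a *left room*, any number of *door rooms*, and a mirrored *right room*. Its value $z_q$ is stored by the following extra particles.

| | left room | each door room | right room |
|---|---|---|---|
| $z_q=1$ | pair $(6,0),(7,0)$ | triple $(3,0),(4,0),(5,0)$ | pillar $(-5,0),(-5,1)$ |
| $z_q=0$ | pillar $(5,0),(5,1)$ | triple $(1,0),(2,0),(3,0)$ | pair $(-6,0),(-7,0)$ |

A pillar consists of a *base* and a *tip* above it. The wall together with these particles is the *background* $z$. Let $\mathcal Z$ be the real vector space with orthonormal basis $\{|z\rangle\}$.

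A site is *open* in a background if it is empty and has no occupied neighbor. For an open site $v$, we write $|v\rangle|z\rangle$ for the background with one more particle, the token, at $v$.

**Lemma 3 (Token motion).** Suppose that the open site $v$ is neither diagonally above an end of a pair or triple, nor at lattice distance two from a tip. Then
$$A\,|v\rangle|z\rangle=\sum_{v'\sim v,\ v'\text{ open}}|v'\rangle|z\rangle.\tag{3}$$
If $v$ is diagonally above an end of a pair, there is exactly one additional term, in which that end moves underneath the token.

*Proof.* We first check that in a background $\nu(u)\ge\nu(u')$ whenever an occupied site $u$ is adjacent to an empty site $u'$.

Walls have thickness at least 2, passages have width at least 3, and straight pieces of boundary have length at least 2. So an exposed wall particle has $\nu=3$, or $\nu=2$ at a convex corner. Away from the data, an empty site has $\nu\le1$, except in a concave corner. There $\nu=2$, and both adjacent wall particles have $\nu=3$. In all these cases the inequality is strict.

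Near the data, empty sites have $\nu\le2$, and equality occurs in just two cases:

- $u$ is a base or an end of a pair or triple, and $u'$ is beside it. Then both have $\nu=2$.
- $u$ is a tip. Then both have $\nu=1$.

By (2), no move is allowed in a background. Adding the token raises $\nu$ by one on its four neighbors, which are empty. A background move $u\to u'$ therefore becomes allowed exactly when equality held and $u'\sim v$. This gives the listed exceptions; note that the sites diagonally above a base are not open. The token itself has $\nu=0$, so it can move precisely to the open neighboring sites. ∎

### 2. Components and fields

We cut the layout into *components* by cutting across corridors. A *port* of a component is a pair $(p,p')$ of adjacent sites on the center line of a corridor, with $p$ inside the component and $p'$ outside.

**Definition 5 (Fields).** A *field* on a component is a real vector $f$, supported on configurations whose mobile particle is inside the component, such that
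$$Af=\sum_{\text{ports}}\left(|p'\rangle|i_p\rangle-|p\rangle|o_p\rangle\right).\tag{4}$$
Here $i_p\in\mathcal Z$ is the part of $f$ with the token at $p$, and $o_p\in\mathcal Z$ is arbitrary. We regard $i_p$ as located at $p$ and $o_p$ as located at $p'$.

The field is *even* if at each port the vector located at the odd site vanishes. The other vector is then the *value* at that port. The field is *odd* if at each port the vector located at the even site vanishes. Its *current* is then $i_p$ if $p$ is odd, and $-o_p$ if $p'$ is odd.

Two facts follow from (4). First, when two ports are joined, their terms cancel if the even fields have equal values, or if the odd fields have opposite currents. Second, for an even field $f$ and an odd field $g$ on one component, the identity $\langle Af,g\rangle=\langle f,Ag\rangle$ reads
$$\sum_{\text{ports}}\langle\text{value},\text{current}\rangle=0.\tag{5}$$

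A component with $k$ ports *implements* a subspace $\mathcal R\subseteq\mathcal Z^k$ if every element of $\mathcal R$ is the tuple of values of an even field, and every element of $\mathcal R^\perp$ is the tuple of currents of an odd field.

**Lemma 4 (Composition).** Join some ports of components that implement subspaces. The result implements the space of external values that extend to a consistent assignment of values at all ports.

*Proof.* Let $\mathcal R$ be the direct sum of the given subspaces, and let $\mathcal E$ be the space of assignments that agree on joined ports. Elements of $\mathcal R\cap\mathcal E$ give even fields that glue.

Suppose $\xi$ is orthogonal to the external parts of all these elements. Extended by zero, it lies in $(\mathcal R\cap\mathcal E)^\perp=\mathcal R^\perp+\mathcal E^\perp$. Elements of $\mathcal E^\perp$ vanish on external ports and are opposite on joined ports. So some element of $\mathcal R^\perp$ has external part $\xi$ and opposite entries on joined ports, and its odd fields glue. ∎

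### 3. Wires and junctions

The open sites of a corridor form its center line. Alternating signs on its even sites give an even field, and alternating signs on its odd sites give an odd field. With (5), a corridor implements $\{(a,\pm a)\}$.

**Lemma 5 (Junctions).** Up to a sign at each port, a junction centered on an odd site implements COPY (all values are equal). A junction centered on an even site implements SUM (the values add to zero). Inserting a junction into a straight corridor reverses the sign of that corridor.

*Proof.* Let $d$ range over the four unit vectors, with $\epsilon_d=1$ for vertical $d$ and $\epsilon_d=-1$ for horizontal $d$. The open sites are the central $3\times3$ square and the center lines of the arms. In a closed arm these end at $3d$. A continuing arm has the port $(d,2d)$. The *ring*
$$\sum_d\epsilon_d|d\rangle-\sum_{d\text{ closed}}\epsilon_d|3d\rangle$$
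is mapped by $A$ to $\sum_{d\text{ continuing}}\epsilon_d|2d\rangle$, because the contributions to the center and the four corners cancel. Tensored with $a\in\mathcal Z$, it is a field with $i_d=\epsilon_da$ and $o_d=0$.

Next, $A|d+d'\rangle=|d\rangle+|d'\rangle$ for perpendicular $d,d'$. Combinations of the four corners therefore give fields with $i_d=0$ and with any $o_d$ that satisfy $\sum_d\epsilon_do_d=0$ and vanish on the closed arms.

If the center is odd, the ring is even and the corner fields are odd, which gives COPY. If the center is even, the roles are exchanged, which gives SUM.

For two opposite arms, the ring has equal amplitudes at $\pm d$ and the corner fields have opposite amplitudes at $\pm2d$. A plain corridor has the reverse in both cases. ∎

With two ports, either type of junction is a wire. Wires can thus turn, and any wire that passes straight through a grid point can be given either sign. With one port, COPY implements all of $\mathcal Z$ and SUM implements $\{0\}$.

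Wires can also cross. Given $a$ and $b$, form $c=a+b$ between them, then $c-a$ on the side of $a$ and $c-b$ on the side of $b$. This planar network of COPY and SUM junctions exchanges the two values. It is the linear version of the usual crossover [24].

### 4. Doors

Let $\Pi_{q,b}$ be the projector of $\mathcal Z$ onto $z_q=b$. Every room has the port $p=(0,6)$, $p'=(0,7)$.

```
          z_q = 0, ray f                 z_q = 1, ray g
 y= 7   # # . . . # # # # # # # # #    # # . . . # # # # # # # # #
 y= 6   # # . + . # # # # # # # # #    # # . . . # # # # # # # # #
 y= 5   # # . . - . . . . . . . # #    # # . + . . . . . . . . # #
 y= 4   # # . . . + . . . . . . # #    # # . . - . . . . . + . # #
 y= 3   # # . . . . - . . . . . # #    # # . . . + . . . - . . # #
 y= 2   . . . . . . . + . . . - . .    . . . . . . - . + . . . . .
 y= 1   . . . . . . . . - . + . . .    . . . . . . . . . . . . . .
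 y= 0   . . . . o o o . . . . . . .    . . . . . . o o o . . . . .
 y=-1   # # # # # # # # # # # # # #    # # # # # # # # # # # # # #
```

*Figure 1. A door room, for $-3\le x\le10$. Wall particles are `#` and data particles are `o`. The signs are the amplitudes of the token.*

**Lemma 6 (Doors).** A door room of bit $q$ implements the range of $\Pi_{q,0}$ if its origin is even, and the range of $\Pi_{q,1}$ if its origin is odd.

*Proof.* Without data, the open sites are the row $y=1$; the sites $-1\le x\le8$ at $y=2$; the sites $0\le x\le7$ at $y=3,4$; the sites $x=0,1$ at $y=5$; and $x=0$ above that. A triple removes the three sites directly above it.

The table lists the sites of the two rays in Figure 1 with their open neighbors. Equation (3) applies to each site of each ray.

| $f$, with $z_q=0$ | open neighbors | $g$, with $z_q=1$ | open neighbors |
|---|---|---|---|
| $+(0,6)$ | $(0,7),(0,5)$ | $+(0,5)$ | $(0,6),(1,5),(0,4)$ |
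| $-(1,5)$ | $(0,5),(1,4)$ | $-(1,4)$ | $(1,5),(0,4),(2,4),(1,3)$ |
| $+(2,4)$ | $(1,4),(3,4),(2,3)$ | $+(2,3)$ | $(2,4),(1,3),(3,3),(2,2)$ |
| $-(3,3)$ | $(3,4),(2,3),(4,3),(3,2)$ | $-(3,2)$ | $(3,3),(2,2),(4,2)$ |
| $+(4,2)$ | $(4,3),(3,2),(5,2),(4,1)$ | $+(5,2)$ | $(4,2),(5,3),(6,2)$ |
| $-(5,1)$ | $(5,2),(4,1),(6,1)$ | $-(6,3)$ | $(5,3),(6,2),(6,4),(7,3)$ |
| $+(7,1)$ | $(6,1),(7,2),(8,1)$ | $+(7,4)$ | $(6,4),(7,3)$ |
| $-(8,2)$ | $(7,2),(8,1)$ | | |

The sums telescope to $Af=|p'\rangle$ and $Ag=|p\rangle$, whatever the other bits are. For an even origin, $f$ supplies every value with $z_q=0$, and $g$ supplies every current with $z_q=1$. For an odd origin, the two rays exchange roles. ∎

### 5. Toggles

The *toggle* of bit $q$ is the component whose two ports are those of its left and right rooms.

**Lemma 7 (Toggles).** There is a sign $\epsilon$ such that, for every vector $\eta$ on the other bits, the toggle has an even field with values $(|1\rangle_q\eta,\ \epsilon|0\rangle_q\eta)$ and an odd field with currents $(|1\rangle_q\eta,\ -\epsilon|0\rangle_q\eta)$.

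*Proof.* Fix the other bits. Let $c_0$ be the configuration with $z_q=1$ and the token at $(5,1)$ in the left room. By Lemma 3, its one additional move takes $(6,0)$ to $(5,0)$. The result, $c_1$, has a pillar in each end room and a lone particle at $(7,0)$.

Away from the pillars, rule (2) allows a hop between $(x,0)$ and $(x+1,0)$ exactly when $(x-1,0)$ and $(x+2,0)$ are equally occupied. The lone particle therefore slides along the floor and passes each triple by the moves
$$0\,1\,0\,1\,1\,1\,0\ \leftrightarrow\ 0\,1\,1\,0\,1\,1\,0\ \leftrightarrow\ 0\,1\,1\,1\,0\,1\,0.$$
This shifts the triple two sites to the left. When the lone particle reaches $(-7,0)$ in the right room, the base there can move to $(-6,0)$. This produces a configuration $c_M$ with $z_q=0$ and the token at $(-5,1)$.

We check that no other moves are allowed in $c_1,\dots,c_{M-1}$.

- A base has two occupied neighbors, so it can move only when the lone particle is at distance two.
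- The lone particle cannot step next to a base, since it would gain a neighbor.
- A tip that moves, or a particle that moves up from $y=0$, would lose all its neighbors.
- An exposed floor particle has three occupied neighbors and would have at most two after moving.
- All other particles have the same surroundings as in a background.

Thus $Ac_j=c_{j-1}+c_{j+1}$ for $0<j<M$.

In the left room, with $z_q=1$, let $f_L$ consist of the first six terms of $f$, the last of which is $-c_0$. Let $g_L$ consist of the first four terms of $g$, plus $|(4,1)\rangle$. Here $(3,1)$ is open and $(6,1)$ is not, so the table gives
$$Af_L=|p'_L\rangle-c_1,\qquad Ag_L=|p_L\rangle+c_0.$$
The mirror images in the right room, with $z_q=0$, satisfy
$$Af_R=|p'_R\rangle-c_{M-1},\qquad Ag_R=|p_R\rangle+c_M.$$

Form the sums $f_L+c_2-c_4+\cdots$ and $g_L-c_1+c_3-\cdots$, using indices below $M$. Under $A$, each leaves its port term and one of $\pm c_{M-1}$, $\pm c_M$. Adding $\pm f_R$ or $\pm g_R$ cancels this remainder, and we obtain two fields.

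Every move changes the parity of the sum of all particle coordinates, so each field consists of configurations of a single parity. All backgrounds have the same parity, because pairs and pillars are both odd and triples shift by two. Hence one field is even at both ports and the other is odd at both. Equation (5) fixes the relative sign. ∎

### 6. Compiling linear circuits

Let $\sigma_q=|0\rangle\langle1|_q$. A *linear circuit* is an acyclic circuit with one input, whose wires carry vectors in $\mathcal Z$. Its gates copy, add, negate, apply some $\Pi_{q,b}$, or apply some $\sigma_q$. Each $\sigma_q$ occurs exactly once, and each wire leads to an output. Its *weight* $\omega$ is the number of gates plus the number of input-to-output paths.

**Proposition 1 (Compilation).** Given a linear circuit of weight $\omega$ that computes $\Phi\mapsto(K_1\Phi,K_2\Phi,\dots)$, one can construct in time $\mathsf{poly}(\omega)$ a component with the following properties.

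(i) For every $\Phi$, it has an even field with values $(\Phi,K_1\Phi,K_2\Phi,\dots)$ and norm at most $\mathsf{poly}(\omega)\|\Phi\|$.

(ii) For all $\xi_1,\xi_2,\dots$, it has an odd field with currents $(-\sum_jK_j^{\mathsf T}\xi_j,\ \xi_1,\xi_2,\dots)$ and norm at most $\mathsf{poly}(\omega)\max_j\|\xi_j\|$.

*Proof.* We first implement the graph of each gate, using Lemma 4. Copying, adding and negating are covered by Lemma 5.

For $\Pi_{q,b}$, split the input as $a=a'+a''$ with a SUM junction. End the wire $a''$ in a door for $z_q=1-b$. Copy $a'$ to a door for $z_q=b$ and to the output. The unique consistent assignment has $a'=\Pi_{q,b}a$.

For $\sigma_q$, attach a door for $z_q=1$ to the left port of the toggle and a door for $z_q=0$ to its right port, each through a COPY junction. After fixing a sign, this assembly implements $\{(|1\rangle_q\eta,|0\rangle_q\eta)\}$. Indeed, Lemma 7 supplies these values. The orthogonal complement is spanned by the vectors $(|1\rangle_q\eta,-|0\rangle_q\eta)$, $(|0\rangle_q\eta,0)$ and $(0,|1\rangle_q\eta)$, which are supplied by the toggle and by the two doors, respectively. Preceding the assembly by $\Pi_{q,1}$ gives $\sigma_q$.

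The circuit is now a graph of degree at most three whose vertices are junctions and rooms. Place the rooms along one gallery, grouped by bit and with the required parities. Draw the rest above it, with rectilinear edges that meet only in transversal crossings, and bring the external ports to the left side, well separated. This fits in polynomial area. If the drawing is spread out by a large enough constant, there is space to replace each crossing by a crossover, to place each junction on a grid point of the required parity, and to set the sign of each wire.

For (i), assign values by evaluating the circuit. For (ii), note that the orthogonal complement of the graph of a map $L$ is $\{(-L^{\mathsf T}\xi,\xi)\}$, and assign currents by evaluating the transposed circuit. Each value or current is a sum of at most $\omega$ terms, each obtained by applying a contraction to $\Phi$ or to some $\xi_j$.

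The network for one gate or crossover is fixed and involves at most one data bit, so its internal values and currents can be chosen within a constant factor of its external ones. Finally, every elementary field above has polynomially many terms with bounded coefficients. This gives the norm bounds. ∎

## Appendix C: From quantum circuits to linear circuits

The next lemma adapts the familiar conversion of a quantum algorithm into a span program [19] to the gates available here.

**Lemma 8 (Witnesses).** For an instance $\zeta$ of length $m$ of a BQP promise problem, one can efficiently construct a basis vector $z_0\in\mathcal Z$ and a linear circuit of weight $\mathsf{poly}(m)$. Its outputs are $K_{\rm in}$, $K_{\rm out}$ and $(K_{k,b})$, and the following holds.

(i) If $\zeta$ is a yes-instance, some $\Phi$ of norm $\mathsf{poly}(m)$ satisfies $K_{\rm in}\Phi=z_0$, $\|K_{\rm out}\Phi\|\le2^{-m}$, and $K_{k,b}\Phi=0$ for all $k,b$.

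(ii) If $\zeta$ is a no-instance, there are vectors $\xi_j$ of norm at most one, one for each output, with $\xi_{\rm in}=z_0$ and $\|\sum_jK_j^{\mathsf T}\xi_j\|\le2^{-m}$.

*Proof.* Let $U_G\cdots U_1$ be the circuit of Section III B, let $\varphi_0$ be its input, and put $\varphi_k=U_k\varphi_{k-1}$. Each gate has one target qubit. We may assume that every qubit is the target of some gate and that $U_G$ targets the output qubit, whose value 1 means acceptance.

Cut the wire of each qubit into *segments* at the gates that target it. Gate $k$ ends a segment $e_k^-$ and begins a segment $e_k^+$. Each segment $e$ has two data bits, $(e,0)$ and $(e,1)$.

For a string $\mathbf b$, define $|k,\mathbf b\rangle\in\mathcal Z$ as follows. For each qubit $j$, the bit $(e,b_j)$ is 1, where $e$ is the segment carrying $j$ after $k$ gates. All other bits are 0. Extend this linearly to $|k,\varphi\rangle$, and put $z_0=|0,\varphi_0\rangle$. Let $\iota_k$ be the same encoding at step $k$ for the non-target qubits of $U_k$ alone, with all bits of the target equal to 0.

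Write $U_k=\sum_{b,b'}|b\rangle\langle b'|\otimes u_k^{bb'}$, where the first factor is the target. Each $5u_k^{bb'}$ is an integer or an integer polynomial in the projectors of the control qubits. We let it act on $\mathcal Z$ through the projectors $\Pi_{(e,1),1}$ of the current control segments. Let $\Lambda_k$ be the product of $\Pi_{q,0}$ over all bits outside the step-$k$ segments of the non-target qubits. Define
$$K_{k,b}=5\Lambda_k\Big(\sigma_{(e_k^+,b)}-\sum_{b'}u_k^{bb'}\sigma_{(e_k^-,b')}\Big),\qquad K_{\rm out}=\Pi_{(e_G^+,0),1}.$$
Let $K_{\rm in}$ be the product of $\Pi_{q,0}$ over the bits of all non-initial segments. Computing each $\sigma_q\Phi$ once, and copying it as needed, gives a linear circuit of polynomial weight.

The vector $\Lambda_k\sigma_{(e_k^+,b)}|k',\mathbf b\rangle$ vanishes unless every qubit is in its step-$k$ segment, that is, unless $k'=k$. With $e_k^-$ in place of $e_k^+$, it vanishes unless $k'=k-1$. For the history $\Phi=\sum_k|k,\varphi_k\rangle$, it follows that
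$$K_{k,b}\Phi=5\,\iota_k\langle b|(\varphi_k-U_k\varphi_{k-1})=0,$$
where $\langle b|$ acts on the target. Moreover, $K_{\rm in}\Phi=z_0$, and $\|K_{\rm out}\Phi\|^2$ is the rejection probability. This proves (i).

For (ii), take $\xi_{k,b}=\frac15\iota_k\langle b|\varphi_k$ and $\xi_{\rm out}=-|G,\varphi_G\rangle$. The operators $\sigma^{\mathsf T}$ restore the target qubit, so
$$\sum_bK_{k,b}^{\mathsf T}\xi_{k,b}=|k,\varphi_k\rangle-|k-1,U_k^{\mathsf T}\varphi_k\rangle=|k,\varphi_k\rangle-|k-1,\varphi_{k-1}\rangle.$$
The total sum telescopes to $(1-K_{\rm out})|G,\varphi_G\rangle$, whose squared norm is the acceptance probability. ∎

## Appendix D: Quantum advantage

### 1. The initial state

We now assemble the pattern for an instance $\zeta$.

- The **machine** is the component that Proposition 1 produces from Lemma 8. Its input port is capped by a one-port COPY junction. Every output except $K_{\rm in}$ is capped by a one-port SUM junction.
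- The **amplifier** is a chain of $r$ translates of one fixed component, which copies a value and adds the two copies. It is fed by the output $K_{\rm in}$. We choose $r=O(\log m)$ so that $2^{r-1}$ exceeds the polynomial bound on the norm of the machine's even field for the history $\Phi$. This bound does not depend on $r$.
- The **probe** is a junction at the origin. Its north arm is closed. Its east and west arms are closed and shortened to $|x|\le3$, so that their last open sites are $s=(2,0)$ and $s'=(-2,0)$. Its south arm leads to a COPY junction at $(0,-11)$. The proof of Lemma 3 still applies.

The east arm of the COPY junction is joined to the amplifier's output by a wire of constant length. The amplifier and the machine lie in the half-plane $x>0$. We place their mirror image under $x\mapsto-x$ in the half-plane $x<0$, joined to the west arm.

Let $|\chi_\zeta\rangle$ be the configuration in which both machines hold the data $z_0$ and the token is at $s$. It has $N\le\mathsf{poly}(m)$ empty sites, however large the surrounding torus is. Below we suppress the data when both machines hold $z_0$, and we put $|\pm\rangle=(|s\rangle\pm|s'\rangle)/\sqrt2$.

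**Lemma 9 (Many-body witnesses).** There is an absolute constant $C$ such that the following holds.

(i) For a yes-instance, some $\psi$ satisfies $\langle+|\psi\rangle=\sqrt2$, $\|\psi\|\le C$ and $\|A\psi\|\le2^{1-m}$.

(ii) For a no-instance, some $w$ satisfies $\|w\|\le\mathsf{poly}(m)$ and $\||+\rangle-Aw\|\le\mathsf{poly}(m)\,2^{-m}$.

*Proof.* (i) In the probe,
$$A\big(|s\rangle+|s'\rangle-|(1,-1)\rangle-|(-1,-1)\rangle\big)=-2\,|(0,-1)\rangle.$$
This is an even field with value 2 at the south port. Continue it through the COPY junction and backward through both amplifiers, halving the value at each stage. In each machine, use the field of Proposition 1(i) for $\pm2^{1-r}\Phi$, with the other machine holding $z_0$.

All terms (4) cancel, except at the two ports $K_{\rm out}$, where the remainder has norm at most $2^{-m}$ each. By the choice of $r$, the field in each machine has norm at most one. The stages of the amplifiers have constant size and geometrically decreasing values. So the total norm is bounded by an absolute constant.

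(ii) In the probe,
$$A\big(|(1,0)\rangle+|(-1,0)\rangle-|(0,1)\rangle-|(0,-1)\rangle+|(0,3)\rangle\big)=\sqrt2\,|+\rangle-|(0,-2)\rangle.$$
The last term is a unit current at the south port. Continue it through the COPY junction into the right amplifier only. It reaches the port $K_{\rm in}$ as $\pm2^rz_0$.

In the right machine, use the field of Proposition 1(ii) for the vectors $\pm2^r\xi_j$. The SUM caps accept arbitrary currents. The only uncancelled port term is at the input, and it has norm at most $2^{r-m}$. Dividing the whole vector by $\sqrt2$ gives $w$. ∎

### 2. Readout

**Lemma 10 (Mirror identity).** For every real $\tau$,
$$\langle\chi_\zeta|e^{i\tau A}(Z_{s'}-Z_s)e^{-i\tau A}|\chi_\zeta\rangle=2\,\alpha(\tau)\,\mathrm{Re}\,\langle+|e^{-i\tau A}|+\rangle,\qquad\alpha(\tau)=\frac{2+\cos\sqrt3\tau}{3}.$$

*Proof.* The reflection $x\mapsto-x$ commutes with $A$ and fixes $|+\rangle$. It reverses the signs of $|-\rangle$ and of $O=Z_{s'}-Z_s$. Since $|\chi_\zeta\rangle=(|+\rangle+|-\rangle)/\sqrt2$, only the cross terms survive, and the left side equals $\mathrm{Re}\,\langle-|e^{i\tau A}Oe^{-i\tau A}|+\rangle$.

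Consider the antisymmetric combinations of the token positions $(1,0)$, $(1,\pm1)$ and $(2,0)$ with their mirror images. By (3) they span an invariant subspace of $A$, because hops onto the axis cancel. On this subspace, $A$ is the adjacency matrix of a star with three leaves, and $|-\rangle$ is a leaf. The return amplitude of a leaf is $\alpha(\tau)$.

The operator $O$ annihilates the other three basis vectors of the subspace, and $O|-\rangle=2|+\rangle$. Hence $Oe^{-i\tau A}|-\rangle=2\alpha(\tau)|+\rangle$, which proves the claim. ∎

The lemma assumes nothing about the evolution of $|+\rangle$. In particular, the walls need not survive.

### 3. BQP-completeness

For an admissible pair $(H,T)$ and a configuration $\chi$, define
$$S(\chi)=\frac1T\int_0^TW(t)\,\langle\chi|e^{itH}(Z_{s'}-Z_s)e^{-itH}|\chi\rangle\,dt,\qquad W(t)=\frac{1-t/T}{\alpha(Jt)}.$$
Since $\alpha\ge1/3$, we have $0\le W\le3$. Put $\kappa=1/(4C^2)$ and $\varepsilon_0=\kappa/100$.

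**Theorem 4 (BQP-hardness, formal).** Fix $0<\gamma<1$ and a BQP promise problem. There is a polynomial-time map from instances $\zeta$ of length $m$ to configurations $\chi_\zeta$ of a torus with $n=n(m)\le\mathsf{poly}(m)$ sites, with the following property. For all sufficiently large $m$ and every $\gamma$-admissible pair $(H,T)$ on this torus,
$$S(\chi_\zeta)\ge3\kappa\ \text{ for yes-instances},\qquad|S(\chi_\zeta)|\le\kappa\ \text{ for no-instances}.$$

*Proof.* Choose the torus large enough that it contains the pattern and that $n^\gamma$ exceeds $m$ times the polynomial bounds on $N^2$ and $\|w\|$. Let $\tau=|J|T$, so that $n^\gamma\le\tau\le\mathsf{poly}(m)$. We use the identity
$$\frac2\tau\int_0^\tau\Big(1-\frac{\tau'}\tau\Big)\cos(E\tau')\,d\tau'=\mathrm{sinc}^2(E\tau/2),\qquad\mathrm{sinc}\,x=\frac{\sin x}{x}.$$
Together with Lemmas 2 and 10, it gives
$$S(\chi_\zeta)=\big\|\mathrm{sinc}(A\tau/2)\,|+\rangle\big\|^2+O(1/m).\tag{6}$$

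For a yes-instance, let $P$ be the spectral projector of $A$ onto $[-1/\tau,1/\tau]$. By Lemma 9(i),
$$\sqrt2=\langle+|\psi\rangle\le C\,\|P|+\rangle\|+\|(1-P)\psi\|\le C\,\|P|+\rangle\|+\tau\,2^{1-m}.$$
For large $m$, this gives $\|P|+\rangle\|^2\ge1/C^2=4\kappa$. Since $\mathrm{sinc}^2x\ge0.9$ for $|x|\le1/2$, the first term in (6) is at least $3.6\kappa$.

For a no-instance, we use $|E\,\mathrm{sinc}(E\tau/2)|\le2/\tau$. By Lemma 9(ii),
$$\|\mathrm{sinc}(A\tau/2)|+\rangle\|\le\frac{2\|w\|}\tau+\mathsf{poly}(m)\,2^{-m}=O(1/m).$$
Both claims now follow from (6). ∎

**Corollary 1 (Completeness).** Fix an admissible family with efficiently computable parameters. Distinguishing $S(\chi)\ge3\kappa$ from $|S(\chi)|\le\kappa$ is BQP-complete under many-one reductions, and Theorem 2 holds.

*Proof.* Hamiltonian simulation [25] and sampling estimate both $S(\chi)$ and $\langle Z_v(t)\rangle$ in quantum polynomial time. Theorem 4 gives hardness of the first problem.

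The integrand of $S$ is Lipschitz with a polynomial constant. A Riemann sum over polynomially many fixed times therefore approximates $S$ within $\kappa/2$. Errors of $\varepsilon_0$ in the magnetizations change this sum by at most $6\varepsilon_0<\kappa/2$. Comparing the result with $2\kappa$ decides the instance. ∎

### 4. Classical hardness of learning

*Proof of Theorem 3.* Suppose that an efficient classical learner exists. Let $\mathcal L\in\mathsf{BQP}$, fix a large length $m$, and take any distribution on $\{0,1\}^m$. Let $\mu$ be its image under $\zeta\mapsto\chi_\zeta$.

Some run of the learner on $\mathcal D_\mu$ outputs a hypothesis $h$ with error at most $\varepsilon_0$. This hypothesis is computed by a classical circuit, possibly randomized, whose size is bounded by a polynomial independent of $\mu$. Clip its outputs to $[-2,2]$, which does not increase the error. Basis-state inputs from $\mu$ have probability $1/2$, so
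$$\mathbb E_{\zeta,t}\|h(\chi_\zeta,t)-c_\lambda(\chi_\zeta,t)\|_\infty\le2\varepsilon_0.$$

Let $h_v$ be the component that predicts $2\langle Z_v\rangle$, and set
$$\hat S(\zeta)=\tfrac12\,\mathbb E_t\big[W(t)\,\big(h_{s'}(\chi_\zeta,t)-h_s(\chi_\zeta,t)\big)\big].$$
Then $\mathbb E_\zeta|\hat S(\zeta)-S(\chi_\zeta)|\le6\varepsilon_0$. By Markov's inequality, this difference exceeds $\kappa/2$ with probability at most $12\varepsilon_0/\kappa<1/8$.

Averaging over $O(1/\kappa^2)$ random times estimates $\hat S(\zeta)$ within $\kappa/4$, with probability at least $7/8$. The numbers $J$ and $T$ needed for this can be hard-wired to polynomially many bits. By Theorem 4, comparing the estimate with $2\kappa$ decides $\mathcal L$ with error at most $1/4$ under the chosen distribution. Fixing the random choices gives a deterministic circuit with the same guarantee.

The distribution was arbitrary and the size bound does not depend on it. By the minimax theorem, some distribution over circuits of this size errs with probability at most $1/4$ on every instance. By Hoeffding's inequality and a union bound, a majority of $O(m)$ circuits drawn from it is correct on all $2^m$ instances with positive probability. (This replaces the appeal to boosting [26] in Ref. [1].) Hence $\mathcal L\in\mathsf{P/poly}$. Since $\mathcal L$ was arbitrary, $\mathsf{BQP}\subseteq\mathsf{P/poly}$. ∎
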